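# Learning sparse random hypergraphs: the leap of a kernel and the exact computational risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a latent-variable hypergraph model can be learned efficiently from a given number of hyperedges. To every bounded symmetric kernel $W$ of order $k$ we attach explicit projections $W_1,\dots,W_k=W$. With $n$ vertices and $n^\alpha$ hyperedges, where $1\le \ell/2<\alpha<(\ell+1)/2$, a polynomial-time algorithm estimates the edge probabilities with risk arbitrarily close to
$$\|W-W_\ell\|_2^2 .$$
For kernels bounded away from zero, this is also the exact limiting risk of low-degree polynomial estimators. The algorithm and the lower bound continue to match at subexponential running times and degrees.

As an application, we settle the case that Zhang and Tan left open for exact recovery in the general hypergraph stochastic block model. The information-theoretic threshold is attained in polynomial time if $W_2=W$. Otherwise, polynomial time suffices above $n^{L/2}$ hyperedges, where $L$ is the first index with $W_L=W$, and low-degree estimators fail below this scale.

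## 1 Introduction

Hypergraph block models, hypergraphons and planted constraint satisfaction problems share one form. Each vertex has a hidden type, and each group of $k$ vertices interacts with a probability determined by its types. Two kinds of guarantees are known for learning such models.

**Near-linear sample size, under a spectral condition.** Abbe and Sandon [AS15] found the sharp threshold for exact recovery in the general stochastic block model and attained it efficiently. Zhang and Tan [ZT23] extended this to hypergraphs. Their algorithm reduces the hypergraph to a matrix, so their theorem excludes models in which two communities have the same second-order degree profile. They leave these models open. The algorithms of [DW23] also need a condition on the expected adjacency matrix.

**Polynomial sample size, in the worst case.** About $n^{k/2}$ observations suffice for noisy low-rank tensor completion, and improving on this in general would improve the refutation of random XOR formulas [BM16]. For Boolean planted constraint satisfaction problems, the exponent is known model by model [FPV15a, FPV15b].

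This leaves the following question.

> *Given an arbitrary model, which part of it can be learned efficiently from $n^\alpha$ hyperedges? In particular, which block models can be recovered efficiently at the information-theoretic threshold?*

**The model.** Fix $k\ge2$, a standard probability space $(\Omega,\mu)$, and a symmetric measurable kernel $W:\Omega^k\to[0,1]$. Draw types $x_1,\dots,x_n$ independently from $\mu$. For each $k$-set $e\subseteq[n]$, observe independently
$$Y_e\sim\mathrm{Bernoulli}(\rho\,W(x_e)).$$
The density $\rho$ is known. We write $m=\rho n^k$, which is the order of the number of hyperedges. The *risk* of an estimator $\hat T$ is $\mathbb E(\hat T_e-W(x_e))^2$ for a uniformly random $k$-set $e$. We write $\mathrm{MMSE}_D$ for the least risk of an estimator whose entries are polynomials of degree at most $D$ in $Y$. When $\Omega$ is finite, this is the hypergraph stochastic block model.

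**Two models with the same pair statistics.** Let $k=3$ and let $x=(u,v)$ be uniform on $\{\pm1\}^2$. Consider
$$
\begin{aligned}
W^{\rm easy}&=\tfrac12+\tfrac1{16}\,(u_1+u_2+u_3+v_1u_2u_3+u_1v_2u_3+u_1u_2v_3),\\
W^{\rm hard}&=\tfrac12+\tfrac1{16}\,(u_1+u_2+u_3+v_1v_2v_3).
\end{aligned}
$$
Averaging either kernel over its third vertex gives $\frac12+\frac1{16}(u_1+u_2)$. This does not involve $v$, so [ZT23] excludes both models.

In both models the degrees reveal $u$. In the first, we can then weight each hyperedge at a vertex by the product of the other two $u$-values, and the weighted degree reveals $v$. In the second, knowing $u$ leaves a noisy 3-XOR problem in $v$. The difficulty therefore depends on what can be learned *given the part already learned*.

### 1.1 The leap of a kernel

We represent partial knowledge of the types by a sub-$\sigma$-algebra $\mathcal F$ on $\Omega$, always taken to contain the null sets. Let $E_{\mathcal F}$ be the conditional expectation operator.

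**Definition 1 (Stability).** For $1\le\ell\le k$, we call $\mathcal F$ *$\ell$-stable* if
$$\big(I^{\otimes \ell}\otimes E_{\mathcal F}^{\otimes(k-\ell)}\big)W=E_{\mathcal F}^{\otimes k}\,W. \tag{1}$$

Thus, once $\mathcal F$ is known at all $k$ vertices, the full types of $\ell$ of them say nothing more about the edge probability. By symmetry in the first $\ell$ arguments, (1) is equivalent to the following condition. Every function
$$x\mapsto\int W(x,y_2,\dots,y_k)\prod_{a=2}^{\ell}g_a(y_a)\prod_{a=\ell+1}^{k}h_a(y_a)\,d\mu^{\otimes(k-1)}(y) \tag{2}$$
with bounded $g_a$ and bounded $\mathcal F$-measurable $h_a$ is $\mathcal F$-measurable.

This condition is preserved by intersections, so there is a smallest $\ell$-stable $\sigma$-algebra $\mathcal F_\ell$. For finite $\Omega$, one computes it by starting from the trivial partition and repeatedly refining by the functions (2).

**Definition 2 (Leap).** Set
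$$W_\ell=E_{\mathcal F_\ell}^{\otimes k}W,\qquad R_\ell=\|W-W_\ell\|_2^2,\qquad \mathrm{Leap}(W)=\min\{\ell\ge1:R_\ell=0\}.$$

We have $\mathcal F_1\subseteq\dots\subseteq\mathcal F_k$ and $R_1\ge\dots\ge R_k=0$. Some examples:

- $\mathrm{Leap}(W^{\rm easy})=1$.
- $\mathrm{Leap}(W^{\rm hard})=3$, with $R_1=R_2=1/256$.
- The kernel $\frac14+\frac12\mathbf 1\{x_1=\dots=x_k\}$, on at least two equally likely types, has leap $2$.
- The kernel $W^{\rm sum}=\frac14+\frac12\mathbf 1\{x_1+\dots+x_k=0\}$, with types uniform on a nontrivial finite abelian group, has leap $k$.

A block model with distinct expected degrees has leap $1$. Larger leaps arise from balance conditions, such as those built into planted constraint satisfaction problems.

### 1.2 Summary of our contributions

**Overview.** For $\delta\in[0,1)$, define
$$\alpha_\ell(\delta)=1+(\ell/2-1)(1-\delta).$$
Let $m=n^\alpha$ with $\alpha_\ell(\delta)<\alpha<\alpha_{\ell+1}(\delta)$ and $2\le\ell\le k$. An algorithm running in time $n^{O(n^\delta)}$ has risk arbitrarily close to $R_\ell$. If $W$ is bounded away from zero, no estimator of degree $n^\delta$ does better. We make no assumption of smoothness, finite rank or spectral gap.

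**Formal results.** Theorem 1 is the lower bound, and Theorem 2 gives the algorithm. Theorem 3 shows that constant-degree polynomials also approach $R_\ell$ when $\delta=0$. Together they give the following picture.

- **The risk is a step function.** As $\alpha$ grows, the optimal low-degree risk drops only at half-integers, through the values $R_2,R_3,\dots,R_k$ (Corollary 1).
- **Exact recovery has a dichotomy.** Block models of leap at most $2$ are recovered efficiently at the information-theoretic threshold. All others have a polynomial gap for low-degree estimators (Corollary 2).

| Critical exponent $\alpha$ for vanishing risk | $W^{\rm easy}$ | $W^{\rm hard}$ | $W^{\rm sum}$ |
|---|---|---|---|
| Exhaustive search | $1$ | $1$ | $1$ |
| Polynomial time, or degree $n^{o(1)}$ | $1$ | $3/2$ | $k/2$ |
| Time $n^{O(n^\delta)}$, or degree $n^\delta$ | $1$ | $(3-\delta)/2$ | $\alpha_k(\delta)$ |

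*Table 1: Upper bounds in running time, matched by lower bounds in degree.*

Our lower bounds are unconditional statements about polynomial estimators. For general algorithms they are evidence of hardness, not a proof of it.

### 1.3 Related works

The closest model-by-model results are those of Feldman, Perkins and Vempala [FPV15a, FPV15b]. For Boolean planted problems, they show that the lowest nonzero Fourier degree $r$ gives sample complexity about $n^{r/2}$ for statistical algorithms. Subexponential-time recovery in that setting is studied in [BHLM25]. Kunisky [Kun24] proves testing lower bounds for general block models in terms of their *marginal order*. Both quantities describe the first signal that becomes visible. With more than two types, that signal need not determine the model: $W^{\rm easy}$ and $W^{\rm hard}$ both have marginal order $1$.

Rates for hypergraphon estimation appear in [Bal21], consistent cut-norm estimation of graphons in [BCCG21], and worst-case low-degree bounds for graphons in [LG24]. Fu and Sohn [FS26] obtain low-degree estimation thresholds for planted hypergraphs and tensor PCA. For $k=2$, our $\mathcal F_1$ is the minimal invariant $\sigma$-algebra of [GR22].

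The term "leap" is from Abbe, Boix-Adserà and Misiakiewicz [ABM23], who define it for functions of few coordinates. Their query lower bound gives the learner, for free, a set of coordinates that no small step can enlarge. We use the same device with a stable $\sigma$-algebra. We also use the cumulant bound of Schramm and Wein [SW22], written as a dual certificate as in [SW25]. The new ingredient is a count (Lemma 1) that gives the sharp dependence on the degree for every kernel.

Our algorithm uses energy increments [FK99], Grothendieck's inequality [AN06, GV16], XOR refutation [AOW15, RRS17] and correlation rounding [BRS11, YZ14]. Refutation and rounding were combined in [dT23] to approximate semirandom constraint satisfaction problems. Here only $\ell$ of the $k$ modes are optimized at a time, and Lemma 4 identifies what this restricted search learns.

## 2 Lower bounds on learning a kernel

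**Theorem 1 (Low-degree lower bound).** Suppose $0<c\le W\le1$. Let $2\le\ell<k$ and $s=\ell+1$. There are $c_0,C>0$, depending only on $k$ and $c$, such that
$$1\le D\le c_0n\quad\text{and}\quad m\,D^{s/2-1}\le c_0\,n^{s/2}\qquad\Longrightarrow\qquad \mathrm{MMSE}_D\ge R_\ell-\frac Cm .$$
This holds even if the coefficients of the estimator depend arbitrarily on the $\mathcal F_\ell$-information of all $n$ vertices.

For $m=n^\alpha$ and $D=n^\delta$, the hypothesis holds for large $n$ whenever $\alpha<\alpha_{\ell+1}(\delta)$. The proof is in Appendix A.

**Remark 1.** Some noise is needed for such a bound to reflect computational hardness. The kernel $(1+v_1v_2v_3)/2$ has leap $3$, but it takes the value zero, and Gaussian elimination recovers it from $O(n\log n)$ hyperedges.

## 3 Learning a kernel by partition refinement

View $A=Y/\rho$ and $T=(W(x_e))_e$ as symmetric tensors on $[n]^k$, equal to zero on tuples with a repeated index. All inner products and norms use the uniform probability measure. For a partition $P$ of $[n]$, let $\Pi$ be the operator that averages a vector over each cell. For a tensor $S$, define
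$$\mathrm{val}_S(g;h)=\big\langle S,\ (I-\Pi)g_1\otimes g_2\otimes\dots\otimes g_\ell\otimes h_{\ell+1}\otimes\dots\otimes h_k\big\rangle .$$

### 3.1 Algorithm

> **Algorithm 1** (level $\ell$, accuracy $\varepsilon$)
>
> 1. Start with the trivial partition $P$.
> 2. For each tuple $h$ of sign vectors that are constant on cells, search for sign vectors $g_1,\dots,g_\ell$ with large $\mathrm{val}_A(g;h)$.
> 3. If some search finds value at least $3\varepsilon$, refine $P$ by its vectors $g_1,\dots,g_\ell$ and return to line 2.
> 4. Output $\Pi^{\otimes k}A$, clipped to $[0,1]$.

The search in line 2 solves and rounds a sum-of-squares relaxation, as specified in Lemma 3. The number of cells stays bounded, so there are only constantly many tuples $h$. Each search is then a problem of order $\ell$ rather than $k$.

### 3.2 Learning a general kernel

**Theorem 2 (Algorithm).** For every kernel $W$ and every $\eta>0$, there is $\varepsilon>0$ such that Algorithm 1 has risk at most $R_\ell+\eta+o(1)$ in each of the following cases.

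- (a) $\ell=2$ and $m/n\to\infty$. The running time is polynomial.
- (b) $3\le\ell\le k$ and $m\ge n^\alpha$ with $\alpha>\alpha_\ell(\delta)$. The running time is $n^{O(n^\delta)}$, which is polynomial for $\delta=0$.
- (c) $\ell=k$, $m/n\to\infty$, and the search is exhaustive. The running time is $2^{O(n)}$.

The algorithm depends on $W$ only through the choice of $\varepsilon$, and the implied constants depend on $\varepsilon$. In case (b) it may first discard hyperedges at random. The proof is in Appendix B.

**Theorem 3 (Polynomial estimators).** Let $2\le\ell\le k$ and $m=n^\alpha$ with $\ell/2<\alpha<k$. For every kernel $W$ and every $\eta>0$, there is a constant $D$ with $\mathrm{MMSE}_D\le R_\ell+\eta+o(1)$.

The proof is in Appendix C. Combining it with Theorem 1 gives an exact formula.

**Corollary 1 (The low-degree risk).** Let $W$ be bounded away from zero. Let $m=n^\alpha$ with $1<\alpha<k$ and $2\alpha\notin\mathbb Z$. If $D\to\infty$ and $D=n^{o(1)}$, then
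$$\mathrm{MMSE}_D\longrightarrow R_{\min(k,\lfloor2\alpha\rfloor)}.$$

**Remark 2 (One-bit tensor completion).** Suppose instead that each $k$-set is revealed with probability $\rho$ and shows a $\mathrm{Bernoulli}(W(x_e))$ bit. The revealed ones form our hypergraph, so Theorems 2 and 3 apply. Theorem 1 also holds if $c\le W\le1-c$; see the end of Appendix A.

### 3.3 Exact recovery in block models

Let $\Omega$ be finite, let $\mu$ have full support, and let $W>0$. Assume that the slices $W(a,\cdot)$ are distinct. The Chernoff–Hellinger divergence of the model is
$$\Delta=\min_{a\ne b}\max_{t\in[0,1]}\frac{\mathbb E_y\big[(1-t)W(a,y)+tW(b,y)-W(a,y)^{1-t}W(b,y)^t\big]}{(k-1)!},$$
where $y\sim\mu^{\otimes(k-1)}$. *Exact recovery* means finding the partition of the vertices into types with probability $1-o(1)$. It is impossible when $m\Delta/(n\log n)$ is a constant less than $1$ [ZT23].

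**Corollary 2 (Exact recovery).** Let $L=\mathrm{Leap}(W)$ and suppose $\liminf m\Delta/(n\log n)>1$.

- (a) Exact recovery is possible, with no further condition on the model.
- (b) If $L\le2$, it is possible in polynomial time.
- (c) Let $L\ge3$ and $\theta>0$. If $m\ge n^{L/2+\theta}$, exact recovery is possible in polynomial time. If $m\le n^{L/2-\theta}$, there is $\delta>0$ such that every estimator of the edge probabilities of degree $n^\delta$ has risk at least $R_{L-1}-o(1)$, where $R_{L-1}>0$.

Here the algorithms are given $\mu$ and $W$. Every model covered by [ZT23] has leap at most $2$, since one application of (2) separates its types. Part (b) covers further models, such as $W^{\rm easy}$, and part (c) covers all the rest. The proof is in Appendix D.

## 4 Discussion

**Summary.** For any fixed kernel, the $\sigma$-algebras $\mathcal F_\ell$ describe what becomes learnable at each sample size and running time. For kernels bounded away from zero, polynomial estimators cannot improve on this description.

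**Future work.** We do not determine the risk at the critical exponents $\alpha_\ell(\delta)$. Our upper bounds treat $k$ and $W$ as fixed and give no convergence rate, so models with a growing number of communities need a quantitative version of Lemma 4. It would also be useful to derive the hardness of every kernel of leap $L$ from a single average-case assumption.

## A Proof of Theorem 1: the lower bound

In this appendix, $C$ denotes constants that depend only on $k$ and $c$.

### A.1 A counting lemma

Draw $r$ independent uniform tuples from $[n]^k$, which we call *edges*. Their $kr$ positions are called *slots*. Given an ordered partition of the $r$ edges into nonempty blocks, a slot is *matched* if another slot in the same block holds the same vertex. The partition is *admissible* if every edge has at least $s$ matched slots.

Let $N_r$ be the number of admissible ordered partitions. Set $N_r=0$ if some edge contains a repeated vertex.

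**Lemma 1.** If $3\le s\le k$ and $r\le n/24$, then $\mathbb E N_r^2\le C^r(r/n)^{sr/2}$.

*Proof.* The *shape* of an admissible partition is its list of block sizes $(r_1,\dots,r_p)$ together with its set $J$ of matched slots. There are at most $2^{(k+1)r}$ shapes. By the triangle inequality in $L^2$, it suffices to prove the bound for the number $N$ of partitions of one fixed shape.

Let $q_i=r_i/r$. Let $d_v$ be the number of slots of $J$ that hold vertex $v$, and put $\Psi=\prod_v d_v^{d_v/2}$, with $0^0=1$.

**Step 1: A pointwise bound.** We claim that
$$N\le\Psi\prod_i q_i^{-r_i/2}. \tag{3}$$
We may assume that no edge has a repeated vertex. In each edge, select a slot of $J$ whose vertex has the smallest $d_v$. In any partition of our shape, that slot is matched to a $J$-slot of another edge in the same block. Draw a pointer to such an edge.

Every edge has at least two slots in $J$, so the number of possible pointer maps is at most
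$$\prod_{\text{edges}}\ \min_{\text{its slots in }J} d_v\ \le\prod_{\text{slots in }J}\sqrt{d_v}=\Psi .$$

Fix a pointer map. Each of its connected components has at least two edges and must lie in one block. Give an assignment of edges to blocks the weight $\prod_{\text{edges}}\sqrt{q_{\text{block}}}$. The assignments that are constant on components have total weight
$$\prod_{\text{components }K}\ \sum_i q_i^{|K|/2}\le1.$$
Each partition of our shape has weight $\prod_iq_i^{r_i/2}$. This proves (3).

**Step 2: The weighted probability of one partition.** Fix an ordered partition $\pi$ with the given block sizes. Let $j_i\in[sr_i,kr_i]$ be the number of slots of $J$ in block $i$, and let $d_{iv}$ be the number of them that hold $v$. If $\pi$ has our shape, then no $d_{iv}$ equals $1$. Hence
$$\mathbb E\big[\Psi\,\mathbf 1\{\pi\text{ has the shape}\}\big]\le\prod_i\frac{j_i!}{n^{j_i}}\ \sum_{(d_{iv})}\ \prod_v\frac{d_v^{d_v/2}}{\prod_i d_{iv}!},$$
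where the sum is over arrays with $d_{iv}\ne1$ and $\sum_vd_{iv}=j_i$.

Set $t_i=\sqrt{r_i/n}$. Multiply and divide by $\prod_it_i^{j_i}$, and then drop the constraints on the row sums. The right side is at most
$$\prod_i\frac{j_i!}{(nt_i)^{j_i}}\Big(\sum_{d\ge0}a_d\,d^{d/2}\Big)^n,\qquad\text{where}\quad \sum_da_dy^d=\prod_i\big(\exp(t_iy)-t_iy\big).$$

The coefficients $a_d$ are nonnegative, with $a_0=1$ and $a_1=0$. Since $\exp(u)-u\le\exp(u^2)$, we have $a_d\le y^{-d}\exp(y^2r/n)$ for all $y>0$. Taking $y^2=dn/(2r)$ gives $a_dd^{d/2}\le(6r/n)^{d/2}$. The sum over $d$ is therefore at most $1+12r/n$.

Also $j_i!/(nt_i)^{j_i}\le k^{j_i}(r_i/n)^{j_i/2}$. We conclude that
$$\mathbb E\big[\Psi\,\mathbf 1\{\pi\text{ has the shape}\}\big]\le C^r\prod_i(r_i/n)^{sr_i/2}. \tag{4}$$

**Step 3: Combining the bounds.** There are $r!/\prod_ir_i!\le\prod_iq_i^{-r_i}$ choices of $\pi$. Apply (3) to one factor of $N^2$ and expand the other as a sum over $\pi$. By (4),
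$$\mathbb EN^2\le C^r\prod_iq_i^{-3r_i/2}(r_i/n)^{sr_i/2}=C^r(r/n)^{sr/2}\prod_iq_i^{(s-3)r_i/2}.$$
The last product is at most $1$ because $s\ge3$. ∎

### A.2 Proof of Theorem 1

**Step 0: Revealing the stable information.** Up to null sets, $\mathcal F_\ell$ is generated by a measurable map $z:\Omega\to\mathbb R$. Condition on $z(x_1),\dots,z(x_n)$. The types remain independent. All expectations and cumulants below are conditional, until the final averaging.

Put $\xi_e=W(x_e)-W_\ell(x_e)$, so that $|\xi_e|\le1$. By (1),
$$\mathbb E[\xi_e\mid x_S]=0\qquad\text{for all }S\subset e\text{ with }|S|\le\ell. \tag{5}$$

**Step 1: A dual certificate.** Fix a target $k$-set $e_0$ and write $X_e=\rho W(x_e)$. For a family $F$ of $k$-sets, write $X^F=\prod_{e\in F}X_e$, and similarly $Y^F$. Let $\kappa_F$ be the joint cumulant of $\xi_{e_0}$ and $(\xi_e)_{e\in F}$. In particular, $\kappa_\emptyset=0$.

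Each $X_e-\rho\xi_e$ is constant, so the moment–cumulant formula gives
$$\mathbb E[\xi_{e_0}X^G]=\sum_{F\subseteq G}\rho^{|F|}\kappa_F\,\mathbb E X^{G\setminus F}.$$
Define
$$\Phi=\sum_{1\le|F|\le D}\rho^{|F|}\kappa_F\prod_{e\in F}\frac{Y_e-X_e}{X_e(1-X_e)} .$$
Given the types, each fraction has mean $0$, and its product with $Y_e$ has mean $1$. Hence $\mathbb E[\Phi Y^G]=\mathbb E[\xi_{e_0}Y^G]$ whenever $|G|\le D$. It follows that every polynomial $f$ of degree at most $D$ satisfies
$$\mathbb E(f-\xi_{e_0})^2=\mathbb E\xi_{e_0}^2-2\,\mathbb E[\Phi f]+\mathbb Ef^2\ \ge\ \mathbb E\xi_{e_0}^2-\mathbb E\Phi^2. \tag{6}$$
The terms of $\Phi$ are orthogonal. For small $c_0$ we have $\rho\le1/2$, so $X_e(1-X_e)\ge c\rho/2$. Thus
$$\mathbb E\Phi^2\le\sum_{1\le|F|\le D}(2\rho/c)^{|F|}\kappa_F^2. \tag{7}$$

**Step 2: Bounding the cumulants.** Let $r=|F|+1$, and regard $e_0$ and the members of $F$ as $r$ labelled edges. The cumulant is a sum over their unordered partitions. A partition with $p$ blocks contributes $\pm(p-1)!$ times the product of the block moments.

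By (5), a block moment vanishes if one of its edges shares at most $\ell$ vertices with the other edges of the block. Every block moment has absolute value at most $1$. Hence $|\kappa_F|\le N_r$, evaluated at these edges.

**Step 3: Summation.** Average (7) over $e_0$ and pass from families of sets to sequences of tuples. Lemma 1 gives
$$
\operatorname*{avg}_{e_0}\mathbb E\Phi^2\le\sum_{r=2}^{D+1}\frac{(Cm)^{r-1}}{(r-1)!}\,\mathbb EN_r^2
\le\frac1m\sum_{r=2}^{D+1}\Big(\frac{C\,m\,r^{s/2-1}}{n^{s/2}}\Big)^r.
$$
For small $c_0$, each bracket is at most $1/2$, so the total is $O(1/m)$.

Apply (6) to $f=\hat T_{e_0}-W_\ell(x_{e_0})$. Average over $e_0$ and over the revealed information. The unconditional mean of $\xi_{e_0}^2$ is $R_\ell$, which proves the theorem. ∎

For Remark 2, condition also on the set of revealed entries. Take $X_e=W(x_e)$, restrict $F$ to revealed entries, and omit $\rho^{|F|}$ from $\Phi$. A given $F$ is revealed with probability $\rho^{|F|}$, so averaging over the revealed set gives (7) again.

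## B Proof of Theorem 2: the algorithm

### B.1 Preliminaries

A degree-$d$ *pseudo-expectation* $\tilde{\mathbb E}$ on the Boolean cube is a normalized linear functional on polynomials of degree at most $d$ that is nonnegative on squares. It defines consistent probability distributions on sets of at most $d/2$ variables. With $N$ variables, one can optimize over pseudo-expectations to any fixed accuracy in time $N^{O(d)}$.

We use two published results.

**Fact 1 (XOR refutation; [AOW15] for $\delta=0$, [RRS17]).** Fix $\ell\ge3$, $\delta\in[0,1)$, $\alpha\in(\alpha_\ell(\delta),\ell)$ and $\varepsilon'>0$. Include each tuple of $[N]^\ell$ independently with probability $p=\Theta(N^{\alpha-\ell})$. Let $\psi$ be the sum of the corresponding monomials with independent uniform signs. For some $d=O(N^\delta)$, with probability $1-o(1)$, every degree-$d$ pseudo-expectation satisfies $\tilde{\mathbb E}\psi\le\varepsilon'pN^\ell$.

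**Fact 2 (Talagrand's inequality; [KR05]).** Let $Z=\sup_f\sum_ef_e(Y_e)$, where the $Y_e$ are independent. Suppose each $f_e(Y_e)$ is centered and bounded by $b$, and each sum has variance at most $\sigma^2$. Then, for an absolute constant $C$,
$$\mathbb P\big(Z>2\,\mathbb EZ+C(\sigma\sqrt t+bt)\big)\le\exp(-t).$$

In case (b), we decrease $\alpha$ if necessary and delete hyperedges independently, so that $m=n^\alpha$ with $\alpha_\ell(\delta)<\alpha<\ell$.

Set $t_0=\lceil8\ell/\varepsilon^2\rceil$. We use pseudo-expectations in the $\ell n$ entries of $g_1,\dots,g_\ell$. Their degree is $2\ell(t_0+1)$, increased in case (b) to the degree required by Fact 1. In case (c), we use actual distributions instead.

### B.2 Controlling the noise

Write $\|S\|_\square=\max|\langle S,g_1\otimes\dots\otimes g_k\rangle|$, where the maximum is over $g_a\in[-1,1]^n$.

**Lemma 2.** In all three cases, $\|A-T\|_\square\to0$ in probability. Moreover, with probability $1-o(1)$,
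$$\big|\tilde{\mathbb E}\,\mathrm{val}_A(g;h)-\tilde{\mathbb E}\,\mathrm{val}_T(g;h)\big|\le2\varepsilon \tag{8}$$
for all partitions, all tuples $h$ of sign vectors, and all $\tilde{\mathbb E}$.

*Proof.* Condition on the types. Define
$$Z_h=\sup_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\langle A-T,\ g_1\otimes\dots\otimes g_\ell\otimes h_{\ell+1}\otimes\dots\otimes h_k\rangle .$$
The operator $\Pi$ is an average of permutation matrices. Permuting or negating $g_1$ preserves the set of pseudo-expectations. So (8) follows from $\max_hZ_h\le\varepsilon$.

Every form in the supremum equals $m^{-1}\sum_ec_e(Y_e-\mathbb EY_e)$ with $|c_e|\le k!$. Its summands and its variance are $O(1/m)$. Bernstein's inequality and a union bound over $2^{kn}$ sign choices give $\|A-T\|_\square=O(\sqrt{n/m})$ with probability $1-o(1)$.

This settles case (c). It also settles case (a), where Grothendieck's inequality gives $Z_h\le2\|A-T\|_\square$.

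For case (b), fix $h$ and split the form according to the $k!$ orderings of a $k$-set. By symmetrization, the expected supremum of each part is at most $2/m$ times that of a randomly signed sum of monomials $g_1(i_1)\cdots g_\ell(i_\ell)$, with one term for each hyperedge. The signs from $h$ are absorbed into the random signs.

By Jensen's inequality, adding further randomly signed terms can only increase the expected supremum. We may therefore assume that every tuple of $[n]^k$ contributes independently with probability $\rho$. The monomials then have independent binomial multiplicities with mean $p=m/n^\ell=o(1)$.

The expected number of terms on monomials of multiplicity at least two is at most $n^\ell p^2=o(m)$. Remove those terms. By adding terms once more, we reach the model of Fact 1 with $N=\ell n$. The supremum is at most the number of terms, whose second moment is $O(m^2)$, so Fact 1 also bounds its expectation. Choosing $\varepsilon'$ small gives $\mathbb EZ_h\le\varepsilon/4$ for large $n$, uniformly in $h$ and in the types.

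Finally, apply Fact 2 with $t=kn$ and take a union bound over $h$. The deviation term is $O(\sqrt{n/m})=o(1)$. ∎

### B.3 The search step

**Lemma 3.** Suppose (8) holds. Given $P$ and $h$, within the time stated in Theorem 2 we can find sign vectors $g$ with
$$\mathrm{val}_A(g;h)\ge\mathrm{OPT}-8\varepsilon,\qquad\text{where }\ \mathrm{OPT}=\max_{g'}\mathrm{val}_T(g';h).$$

*Proof.* In case (c), use exhaustive search. Otherwise, proceed as follows.

1. Find $\tilde{\mathbb E}$ that maximizes $\tilde{\mathbb E}\,\mathrm{val}_A$ to within $\varepsilon$.
2. For every positive-probability assignment to at most $\ell t_0$ variables, compute the conditional means $\bar g_1,\dots,\bar g_\ell$. Keep the choice with the largest $\mathrm{val}_A$.
3. Round its entries to signs one at a time without decreasing the value. This is possible by multilinearity.

By (8), $\tilde{\mathbb E}\,\mathrm{val}_T\ge\mathrm{OPT}-5\varepsilon$. We show that some conditioning loses at most another $\varepsilon$ in $\mathrm{val}_T$. One more application of (8) then proves the lemma.

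Draw independent uniform tuples from $[n]^\ell$. For the $t$-th tuple $(i_1,\dots,i_\ell)$, let $G_t=(g_a(i_a))_{a\le\ell}$. Define
$$\phi_t=\sum_{a=1}^{\ell}\mathbb E\,H\big(g_a(i)\mid G_1,\dots,G_t\big)\in[0,\ell].$$
Here $H$ is entropy under the local distributions, $i$ is a fresh uniform index, and the expectation is over the indices.

Given $G_1,\dots,G_t$, consider the relative entropy between the law of $G_{t+1}$ and the product of its marginals. By the chain rule, and because conditioning reduces entropy, its mean is at most $\phi_t-\phi_{t+1}$. For some $t<t_0$, this is at most $\ell/t_0$.

Now $\mathrm{val}_T$ is an average of the monomials $\prod_ag_a(i_a)$ with coefficients in $[-2,2]$. By Pinsker's inequality, replacing the conditional laws by the products of their marginals changes it by at most $2\sqrt{2\ell/t_0}\le\varepsilon$ on average. ∎

### B.4 What a nearly stable partition captures

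The *defect* of $P$ is the maximum of $\mathrm{val}_T(g;h)$ over vectors with entries in $[-1,1]$, where each $h_a$ is constant on cells. By multilinearity, the maximum is attained at sign vectors.

For $f\in L^2(\mu)$, write $\mathbf f=(f(x_i))_{i\le n}$. Call $f$ *captured* if for every $\eta>0$ there is $\gamma>0$ with this property: with probability $1-o(1)$, every partition of defect at most $\gamma$ satisfies $\|(I-\Pi)\mathbf f\|_2\le\eta$.

**Lemma 4.** Every $f\in L^2(\mathcal F_\ell)$ is captured.

*Proof.* The captured functions form a linear space that contains the constants. By the law of large numbers, this space is closed in $L^2$. It is also closed under absolute values, because $|\Pi\mathbf f|$ is constant on cells and
$$\big\||\mathbf f|-|\Pi\mathbf f|\big\|_2\le\|\mathbf f-\Pi\mathbf f\|_2.$$
A closed vector sublattice of $L^2$ that contains the constants equals $L^2(\mathcal G)$ for some $\sigma$-algebra $\mathcal G$. It suffices to show that $\mathcal G$ is $\ell$-stable.

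Let $f$ be given by (2), with $|g_a|,|h_a|\le1$ and each $h_a$ captured. Contract the last $k-1$ modes of $T$ against the vectors $\mathbf g_a$ and $\mathbf h_a$. The result differs from $\mathbf f$ by $O(1/n)$ in mean square, by the usual variance bound for bounded U-statistics.

Now take a partition of defect at most $\gamma$ and replace each $\mathbf h_a$ by $\Pi\mathbf h_a$. Call the new contraction $\mathbf f'$. Each entry changes by at most $\sum_a\|(I-\Pi)\mathbf h_a\|_2$. Since the $h_a$ are captured, this is as small as we wish for small $\gamma$, with probability $1-o(1)$ and uniformly over such partitions.

Taking $g_1=\mathrm{sign}((I-\Pi)\mathbf f')$ in the definition of the defect gives $\|(I-\Pi)\mathbf f'\|_1\le\gamma$. The entries of $\mathbf f'$ lie in $[-1,1]$, so $\|(I-\Pi)\mathbf f'\|_2^2\le2\gamma$. Hence $f$ is captured. ∎

### B.5 Concluding the proof

Work on the event (8).

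**Step 1: Termination.** Suppose line 3 refines the partition, replacing $\Pi$ by $\Pi'$. The test tensor in $\mathrm{val}_T(g;h)$ has norm at most $1$. It is fixed by $\Pi'^{\otimes k}$ and annihilated by $\Pi^{\otimes k}$. Its inner product with $T$ is at least $\varepsilon$, so
$$\|\Pi'^{\otimes k}T\|_2^2\ge\|\Pi^{\otimes k}T\|_2^2+\varepsilon^2 .$$
There are thus at most $\varepsilon^{-2}$ refinements and at most $2^{\ell/\varepsilon^2}$ cells. This gives the running times. By Lemma 3, the final partition has defect at most $11\varepsilon$.

**Step 2: Approximation error.** Fix $\eta'>0$. Choose a finite sum $U$ of products of bounded $\mathcal F_\ell$-measurable functions with $\|U-W_\ell\|_2\le\eta'$. Let $\mathbf U$ be its tensor of values at the types. The law of large numbers gives $\|T-\mathbf U\|_2\to\|W-U\|_2$ in probability.

For small $\varepsilon$, Lemma 4 gives $\|\mathbf U-\Pi^{\otimes k}\mathbf U\|_2\le\eta'$ with probability $1-o(1)$. With that probability,
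$$\|T-\Pi^{\otimes k}T\|_2\le\sqrt{R_\ell}+3\eta'.$$

**Step 3: Estimation error.** The output $\hat T$ and the tensor $\Pi^{\otimes k}T$ have entries in $[0,1]$. Hence
$$\|\hat T-\Pi^{\otimes k}T\|_2^2\le\|\Pi^{\otimes k}(A-T)\|_1\le|P|^k\,\|A-T\|_\square,$$
which tends to zero in probability. The loss is bounded, and tuples with a repeated index have mass $O(1/n)$. Taking $\eta'$ small proves the theorem. ∎

## C Proof of Theorem 3: polynomial estimators

**Step 1: Estimable densities.** Let $H$ be a simple $k$-uniform hypergraph with $r$ ordered root vertices. For a set $F$ of its edges, let $v(F)$ be the number of non-root vertices that $F$ covers, and put $c(F)=k|F|-v(F)$. Call $H$ *sparse* if $c(F)<\alpha|F|$ for every nonempty $F$. Since $\alpha<k$, every edge of a sparse hypergraph contains a non-root vertex.

Let $t_H:\Omega^r\to[0,1]$ be the integral of $\prod_{e\in H}W(x_e)$ over the non-root types. For given images of the roots, average $\prod_{e\in H}(Y_e/\rho)$ over all injective embeddings of $H$. This is a polynomial of constant degree. Its conditional mean given the types is a bounded U-statistic, which converges to $t_H$ in $L^2$.

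Pairs of embeddings that share the images of an edge set $F$ contribute
$$O\big(n^{-v(F)}\rho^{-|F|}\big)=O\big(n^{c(F)-\alpha|F|}\big)$$
to the conditional variance. So $t_H$ is estimated consistently whenever $H$ is sparse. Let $\mathcal A_r$ be the linear span of the functions $t_H$ for sparse $H$ with $r$ roots.

**Step 2: Gluing.** Attach a sparse $H'$ to a sparse $H$ by identifying the roots of $H'$ with distinct vertices of $H$. The union, rooted as $H$, is sparse, because $c(F\cup F')\le c_H(F)+c_{H'}(F')$.

Edgeless hypergraphs are sparse. Gluing onto them shows that $\mathcal A_2$ contains the constants and is closed under transposes, pointwise products, and composition of integral operators.

**Step 3: A $\sigma$-algebra.** Let $\mathcal V\subseteq L^2(\mu)$ be the closed span of the ranges of the operators in $\mathcal A_2$. A product $\prod_iK_ig_i$, with $K_i\in\mathcal A_2$, lies in the range of the operator $B$ with kernel $\prod_iK_i(x,y_i)$. That range has the same closure as the range of $BB^*$, and $BB^*\in\mathcal A_2$. Thus $\mathcal V$ is the closure of a unital algebra of bounded functions, so $\mathcal V=L^2(\mathcal G)$ for some $\mathcal G$.

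There are positive semidefinite contractions $K_j\in\mathcal A_2$ that converge strongly to $E_{\mathcal G}$. To see this, let $S$ be a nonzero finite sum of operators $t_Ht_H^*$. The operators $I-(I-S/\|S\|)^q$ belong to $\mathcal A_2$. As $q\to\infty$, they converge strongly to the projection on the closure of the range of $S$. Enumerate the sparse $H$ and take a diagonal sequence.

**Step 4: Stability.** Fix $K=K_j$ and define the positive semidefinite kernel
$$M(x,x')=\int W(x,y,z)\prod_{a=1}^{k-\ell}K(z_a,z'_a)\,W(x',y,z')\,dy\,dz\,dz',$$
where $y\in\Omega^{\ell-1}$ and $z,z'\in\Omega^{k-\ell}$.

The operator power $M^q$ is obtained by gluing copies of $K$ onto a chain of $2q$ edges. Consecutive edges of the chain overlap alternately in $\ell-1$ vertices and in one vertex. Each end edge contains one root.

For the whole chain, $c=q\ell+1$, which is less than $2\alpha q$ for large $q$. Any shorter run of $b$ consecutive edges has $c\le b\ell/2<\alpha b$, and $c$ is additive over separated runs. The chain is therefore sparse for large $q$, and $M^q\in\mathcal A_2$.

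The ranges of $M^q$ and $M$ have the same closure. That closure contains every function (2) in which each $h_a$ is replaced by $K_jh_a$. Letting $j\to\infty$ shows that $\mathcal G$ is $\ell$-stable. Hence $\mathcal G\supseteq\mathcal F_\ell$.

**Step 5: The estimator.** A single edge on $k$ non-root vertices, together with $k$ isolated roots, is sparse. Glue a copy of $K_j$ between each root and the corresponding vertex of the edge. This shows that $K_j^{\otimes k}W\in\mathcal A_k$, so this function has a consistent estimator of constant degree. Finally,
$$\|W-K_j^{\otimes k}W\|_2^2\longrightarrow\|W-E_{\mathcal G}^{\otimes k}W\|_2^2\le R_\ell .$$
Choosing $j$ large proves the theorem. ∎

## D Proof of Corollary 2: exact recovery

The lower bound in (c) is Theorem 1 with $\ell=L-1$. For the algorithms, we follow the two-stage scheme of [AS15, ZT23], with Algorithm 1 as the first stage. Fix small constants $\beta,\gamma>0$.

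**Step 1: Approximate labels.** Mark each $k$-set independently with probability $\gamma$. The marked hyperedges follow our model with density $\gamma\rho$. Run Algorithm 1 on them, using Theorem 2(c) for part (a), Theorem 2(a) for part (b), and Theorem 2(b) with $\ell=L$ and $\delta=0$ for part (c).

In each case $W_\ell=W$. The slices of $W$ are distinct, so $\mathcal F_\ell$ separates all types. There are constantly many labelings that are constant on the cells of the final partition. Among them, choose $\hat x$ to minimize
$$\|\hat T-W(\hat x)\|_2+\|\mathrm{freq}(\hat x)-\mu\|_1,$$
where $\mathrm{freq}$ is the empirical distribution of the labels.

By Lemma 4, applied to the indicators of the types, labeling each cell by its most common type makes an arbitrarily small fraction of errors when $\varepsilon$ is small. By Section B.5, $\|\hat T-T\|_2$ is also arbitrarily small. Hence so is the minimum above, with probability $1-o(1)$.

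Let $\nu$ be the empirical law of the pairs $(x_i,\hat x_i)$. Any limit point of $\nu$, as these errors tend to zero, has both marginals equal to $\mu$. It also satisfies $W(a_1,\dots,a_k)=W(b_1,\dots,b_k)$ whenever all the pairs $(a_i,b_i)$ lie in its support. If $(a,b)$ and $(a',b)$ both lie in the support, then $a$ and $a'$ have equal slices, so $a=a'$. The same holds with the roles reversed.

The support is therefore the graph of a permutation that preserves $\mu$ and $W$. By compactness, for a small fixed $\varepsilon$ the labeling $\hat x$ has at most $\beta n$ errors up to such a permutation, with probability $1-o(1)$. Relabel so that this permutation is the identity.

**Step 2: Correcting each vertex.** For $e\ni i$, write $w_{a,e}=W(a,\hat x_{e\setminus i})$. Assign to $i$ the label $a$ that maximizes
$$\sum_{e\ni i\text{ unmarked}}\big(Y_e\log w_{a,e}-\rho\,w_{a,e}\big).$$

Condition on the types, the marks and the marked observations. The unmarked $Y_e$ remain independent. With probability $1-o(1)$, the type frequencies are $\mu+o(1)$, and at most a $2\gamma$ fraction of the $k$-sets at each vertex are marked.

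Let $x_i=a$ and $b\ne a$. For any $t\in[0,1]$, Chernoff's bound shows that $b$ scores at least as high as $a$ with probability at most
$$\exp\Big(\rho\sum_{e\ni i\text{ unmarked}}\Big[W(x_e)\big((w_{b,e}/w_{a,e})^t-1\big)-t(w_{b,e}-w_{a,e})\Big]\Big).$$
The summands are bounded because $W>0$. Restoring the marked sets and replacing $\hat x$ by $x$ changes the sum by $O(\beta+\gamma)n^{k-1}$. For the best $t$, the probability is therefore at most
$$\exp\Big(-\frac mn\big(\Delta-O(\beta+\gamma)-o(1)\big)\Big).$$
For small $\beta$ and $\gamma$, this is $n^{-1-\Omega(1)}$. A union bound over $i$ and $b$ completes the proof. ∎
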